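# Safe Exploration under Arbitrary Trajectory Constraints: A General Formulation and Its Minimax Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

Safety requirements in reinforcement learning (RL) often concern a whole trajectory, whereas guarantees under function approximation mostly cover instantaneous or additive costs. We study the trajectory-level safe exploration (TSE) problem. It combines an arbitrary history-dependent hard constraint with $m$ constraints on expectations of arbitrary functions of the trajectory, all of which must hold in every training episode. We propose a meta-algorithm, SPLICE, whose regret does not depend on how much memory the constraints require.

Consider a $d$-dimensional linear MDP with horizon $H$, $A$ actions, and a baseline policy with safety slack $\zeta$. For up to $A^H$ constraints and beyond a polynomial number of episodes $T$, we prove that the minimax regret of learning without violations is $\widetilde\Theta(\zeta^{-1}H\sqrt{dT\ln A})$. A second variant works for any bounded kernel and has regret proportional to $\sqrt{\gamma T}$, where $\gamma$ is the information gain. When the constraints are given by a finite automaton, both variants can be run in polynomial time at the price of a polynomial factor in $H$.

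## 1 Introduction

An agent that controls a vehicle, a robot, or a medical treatment has to be safe while it is still learning. What counts as safe often depends on the whole episode. Several resource budgets may have to be respected, an inspection may have to precede each entry into a hazardous area, or the probability of a collision may have to stay below a limit.

Wachi et al. (2023) argued that such requirements should be handled by one formulation and one algorithm. Their generalized safe exploration (GSE) problem imposes an almost-sure constraint with a time-varying threshold. Their algorithm MASE enforces it with an uncertainty quantifier and an emergency stop. Under a closure assumption on value functions of the current state and action, they give a regret bound of $\widetilde O(H\sqrt{d^3T})$ after a burn-in. Two gaps remain. Expected-cost, chance, and risk constraints lie outside the formulation. Also, when the threshold depends on the past, so do the optimal policy and its value function.

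Other theory treats one constraint format at a time. Learning without violations is possible for expected additive costs in tabular MDPs (Liu et al., 2021; Zuo and Stradi, 2026) and in linear MDPs (Kitamura et al., 2025, the result closest to ours). It is also possible for instantaneous costs in linear MDPs (Amani et al., 2021; Roknilamouki et al., 2025). Lu and Yi (2026) learn chance-constrained MDPs with finitely many states. For kernel MDPs, the optimal regret was posed as an open problem even without constraints (Vakili, 2024), and Hu and Simchi-Levi (2026a) address Sobolev kernels.

The usual way to handle history dependence is to append a monitor to the state (Sootla et al., 2022; McMahan and Zhu, 2024). A monitor with $M$ states multiplies the feature dimension by $M$. This number is exponential in the number of budgets and is infinite for general requirements. It is therefore unclear whether complicated requirements are statistically harder than simple ones, or whether they can be learned at all in large state spaces.

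**Contributions.** We formulate the TSE problem, which contains hard, expected-cost, chance, and temporal-logic constraints, and we give one meta-algorithm for it. In linear MDPs, it deploys only feasible policies with high probability and has regret
$$\widetilde O\Big(\zeta^{-1}\sqrt{dHT\,(H\ln A+\ln (m+1))}\Big)$$
plus a lower-order term (Theorem 5.1). The bound contains no automaton size, covering number, or coverage constant. We prove a lower bound that matches it in $d$, $H$, $T$, $\ln A$, and $\zeta$, and that has a counterpart for the GSE problem alone (Theorem 5.2). We then extend the upper bound to every bounded kernel (Theorem 6.1) and give a polynomial-time version for finite automata (Theorem 6.2).

## 2 Preliminaries

**Definitions.** An episodic MDP has a standard Borel state space $\mathcal S$, a set $\mathcal A$ of $A\ge2$ actions, a horizon $H$, unknown transition kernels $P_h$, and an initial state $s_1$. A history is $\tau_h=(s_1,a_1,\dots,s_h)$, and a trajectory is $\tau=\tau_{H+1}$. All functions are measurable.

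A policy $\pi$ maps histories to distributions over actions, and $q_\pi(\tau)=\prod_h\pi(a_h\mid\tau_h)$. A mixture of policies draws one component at the start of an episode. It has the same trajectory law as some policy, and we identify the two. We write $\mathbb E_\pi$ for the expectation over a new trajectory of $\pi$ in the true MDP, with all collected data held fixed.

The letter $C$ denotes universal constants that may change from line to line. The notation $\widetilde O$ hides only powers of $\ln(2dHBT/\delta)$, where $\delta$ is the failure probability and $B$ is the norm bound in Assumption 3.1.

**Three common safe RL problems.** Each problem maximizes the expected reward under one kind of constraint.

**Problem 1** (GSE). Almost surely, at each step either $g(s_h,a_h)\le b_h(\tau_h)$ or the agent takes an emergency stop $\widehat a$, which leads to an absorbing state. Here $g\in[0,1]$ is a cost, and the threshold $b_h$ is a function of the history, such as a remaining budget.

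**Problem 2** (Expected cost). $\mathbb E_\pi\sum_h g(s_h,a_h)\le\xi$.

**Problem 3** (Chance constraint). $\Pr_\pi[\tau\in E]\le\xi$ for a set $E$ of failing trajectories. For example, $E$ may be the event of visiting an unsafe state, exceeding a budget, or falsifying a temporal-logic formula.

## 3 Problem Formulation

A *shield* assigns a known nonempty set $\mathcal A^+(\tau_h)\subseteq\mathcal A$ to every history. Let $\Pi$ be the set of policies that only choose actions in the shield. For the reward ($i=r$) and for each constraint $i\in\{1,\dots,m\}$, let
$$f_i(\tau)=F_i(\tau)+\sum_{h=1}^H g_{i,h}(s_h,a_h),\qquad J_i(\pi)=\mathbb E_\pi f_i .$$
The function $F_i$ is known, takes values in $[-1,1]$, and is otherwise **arbitrary**. Like the shield, it is defined on all sequences of states and actions.

The functions $g_{i,h}$ are unknown. At step $h$, the agent observes signals $y_{i,h}\in[-1/H,1/H]$ with means $g_{i,h}(s_h,a_h)$. The joint law of these signals and $s_{h+1}$ depends only on $(h,s_h,a_h)$. In particular, $|f_i|\le2$.

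**Problem 4** (TSE problem).
$$J^\star=\sup_{\pi\in\Pi}J_r(\pi)\quad\text{subject to}\quad J_i(\pi)\le0,\quad i=1,\dots,m.$$

A learner deploys policies $\pi^{(1)},\dots,\pi^{(T)}$. It is *safe* if every one of them is feasible for Problem 4. Its regret is $\mathrm{Reg}(T)=\sum_t(J^\star-J_r(\pi^{(t)}))$.

**Importance of the TSE problem.** Problem 2 is obtained with $F_1=-\xi/H$ and $g_{1,h}=g/H$. Problem 3 is obtained exactly, without a union bound over time steps, with $F_1=\mathbb I(\tau\in E)-\xi$. Problem 1 is the case $m=0$ with
$$\mathcal A^+(\tau_h)=\{a: g(s_h,a)\le b_h(\tau_h)\}\cup\{\widehat a\}.$$
Any number of these constraints can be imposed together.

If the cost in Problem 1 is unknown, we follow MASE and use an upper confidence bound $\bar g$ with $g\le\bar g\le g+\zeta_0$. The resulting shield blocks every unsafe action and admits every policy with safety margin $\zeta_0$. For a budget, $\bar g$ also enters the running sum, and the margin becomes $H\zeta_0$. The regret bound of Wachi et al. (2023) likewise counts episodes only after such a bound on $g$ is available.

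**Difficulties and Assumptions.** The main difficulty is that the usual confidence arguments do not apply. The transition law cannot be learned in total variation, because $\mathcal S$ is unrestricted. Value functions cannot be covered, because every history may induce a different function of the next state. Adaptively collected data also need wider confidence intervals than independent data (Hu and Simchi-Levi, 2026b). We make two assumptions.

**Assumption 3.1** (Kernel MDP). There are a known map $\phi$ from $\mathcal S\times\mathcal A$ to the unit ball of a separable Hilbert space and a known integer $B\ge1$ with the following property. Each $g_{i,h}$, and $P_hV$ for each $V:\mathcal S\to[-1,1]$, has the form $\langle\phi(\cdot),\theta\rangle$ with $\|\theta\|\le B$.

In dimension $d$, this includes linear MDPs (Jin et al., 2020), with $B=\lceil\sqrt d\rceil$. It places no restriction on $F_i$ or on the shield.

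**Assumption 3.2** (Safe baseline). The learner knows $\pi_0\in\Pi$ and $\zeta\in(0,1]$ such that $J_i(\pi_0)\le-\zeta$ for $i=1,\dots,m$.

The baseline may be an immediate emergency stop. If $m=0$, the assumption is vacuous and we take $\zeta=1$.

## 4 Method

SPLICE performs mirror ascent over history-dependent policies, using a small fresh dataset for each step. It never deploys an iterate alone. It deploys the running average of the iterates, padded with policies already known to be safe. Throughout,
$$L=\Big\lceil H\ln A+\ln\frac{8(m+1)T}{\delta}\Big\rceil,\qquad c=5+2\sqrt{17+3\ln(HT)},\qquad k_0=\lceil C_0L/\zeta\rceil,$$
where $C_0\ge1$ is a universal constant fixed in Appendix C.

**Datasets and uncertainty quantifiers.** For each step $h$, a dataset $D$ has $n$ state-action pairs $x_h^j$, called covariates. Each covariate has a label consisting of the signals and a next state $\tilde s_h^j$. Let $\mathcal F$ contain the covariates and everything the learner has read before it reads these labels. We call $D$ *fresh* if, given $\mathcal F$, all labels are independent and follow the laws prescribed by the MDP. For $\lambda>0$, define
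$$\Lambda_h=\lambda I+\sum_j\phi(x_h^j)\phi(x_h^j)^\top,\qquad w_h^j(x)=\phi(x)^\top\Lambda_h^{-1}\phi(x_h^j),\qquad \sigma_h(x)=\|\phi(x)\|_{\Lambda_h^{-1}},$$
$$\Gamma_h=4c^2\sigma_h^2,\qquad u_D(\tau)=\min\Big\{1,\sum_h\Gamma_h(s_h,a_h)\Big\}.$$

**Spliced backups.** A *target* is a linear combination of $f_r,f_1,\dots,f_m$ whose coefficients have absolute sum at most one. Write it as $f=F+\sum_h g_h$, and let $y_h^j$ be the corresponding combination of signals. Given $D$, a policy $\pi$, and $f$, set $V_{H+1}=F$. For $h=H,\dots,1$, compute
$$R_h(\tau_h,a_h)=\sum_j w_h^j(s_h,a_h)\big[y_h^j+V_{h+1}(\tau_h,a_h,\tilde s_h^j)\big],\qquad \widetilde Q_h=R_h+\Gamma_h. \tag{1}$$
Thus every observed next state is attached to the query history, whichever history originally produced it.

We say that $(\tau_h,a_h)$ is *flagged* if $\sum_{l\le h}\Gamma_l(s_l,a_l)>1$ or $|\widetilde Q_h(\tau_h,a_h)|>c$. Set $Q_h=2$ at flagged pairs and $Q_h=\widetilde Q_h$ elsewhere. Two routines complete the recursion.

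- $\mathrm{Evaluate}(D,\pi,f)$ uses $V_h=\sum_a\pi(a\mid\tau_h)Q_h(\tau_h,a)$ and returns $V_1$.
- $\mathrm{Improve}(D,\pi,f)$ uses $V_h=\ln\sum_a\pi(a\mid\tau_h)e^{Q_h(\tau_h,a)}$ and returns a policy $\pi^+$. If no step $l<h$ of $\tau_h$ is flagged, then $\pi^+(a\mid\tau_h)=\pi(a\mid\tau_h)e^{Q_h(\tau_h,a)-V_h(\tau_h)}$. Otherwise, $\pi^+(\cdot\mid\tau_h)=\pi(\cdot\mid\tau_h)$.

The next lemma says that both routines are *exact* in the true MDP for a perturbed target. The perturbation costs only the *square* of the usual confidence width.

**Lemma 4.1.** *Let $1\le K\le T$ and $\lambda=1/(B^2HK)$, and let $D$ be fresh. Let the target $f$ and the policy $\pi\in\Pi$ be $\mathcal F$-measurable, with $\pi$ positive on the shield. For each routine, there is a bounded random function $\Delta$ of the trajectory such that the following hold.*

*(i) Evaluate returns $\mathbb E_\pi[f+\Delta]$. Improve returns $\pi^+\in\Pi$, positive on the shield, with*
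$$\mathbb E_{\pi'}\ln(q_{\pi^+}/q_\pi)=\mathbb E_{\pi'}[f+\Delta]-V_1\qquad\text{for every }\pi'\in\Pi .$$

*(ii) For every fixed trajectory $\tau$,*
$$\mathbb E[e^{-\Delta(\tau)}\mid\mathcal F]\le1+2/K,\qquad \mathbb E[e^{2\Delta(\tau)}\mid\mathcal F]\le1+C\big(u_D(\tau)+1/K\big).$$

See Appendix B for the proof. Part (ii) concerns one trajectory at a time, so it needs no covering argument. The new policy does depend on the data, but the Kullback–Leibler term of mirror ascent pays for this dependence.

**Algorithm 1** (SPLICE). The inputs are a sampler and a number $\alpha\ge1/L$. The algorithm halts after $T$ episodes.

1. Set $\widehat\pi=\pi_0$.
2. For each *stage* $K=k_0,2k_0,4k_0,\dots$ with $\alpha K^2\le T$:
   - Set $\lambda=1/(B^2HK)$ and $N=k_0+L+K$. Let $\pi_1$ be uniform on the shield.
   - For each *round* $k=1,\dots,K$:
     - (a) Deploy the following mixture in every episode of the round:
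       $$\rho_k=\frac1N\Big(k_0\pi_0+\sum_{j=1}^k\pi_j+L\pi_k+(K-k)\widehat\pi\Big).$$
     - (b) Obtain $D$ from the sampler. Set $\hat z_{k,0}=0$. For $i\ge1$, let $\hat z_{k,i}$ be $\mathrm{Evaluate}(D,\pi_k,f_i)$ clipped to $[-3,3]$.
     - (c) Define a distribution on $\{0,\dots,m\}$ by $p_{k,i}\propto\exp\big((\hat z_{k,i}+\sum_{j=1}^k\hat z_{j,i})/24\big)$.
     - (d) Obtain $D'$ from the sampler. Set $\pi_{k+1}=\mathrm{Improve}(D',\pi_k,\ell_k)$, where $\ell_k=\frac12\big(\frac\zeta8f_r-\sum_{i\ge1}p_{k,i}f_i\big)$.
   - Set $\widehat\pi=\rho_K$.
3. Deploy $\widehat\pi$ in all remaining episodes.

**Connections to existing methods.** Several ingredients are borrowed.

- Reusing transitions in artificial trajectories goes back to Fonteneau et al. (2013), and sampled look-ahead trees go back to Kearns et al. (2002).
- Improve is a mirror step for the conditional entropy (Neu et al., 2017; Kozuno et al., 2021). Step (c) and its cancellation against the policy player follow Rakhlin and Sridharan (2013).
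- Independent samples for pointwise intervals are used by Auer (2002), and bonuses proportional to a variance by Auer et al. (2002).
- Deploying averages is related to Cutkosky (2019) and to policy covers (Agarwal et al., 2020). Mixing with a baseline is standard (e.g., Zuo and Stradi, 2026).

The new parts are Lemma 4.1, its use to certify the deployed averages, and the sampler of Section 5.

**Validity of SPLICE.** The analysis needs only the following property of the sampler. Write $\bar u(D)=\mathbb E_{\pi_k}u_D$ for a dataset considered in round $k$.

**Definition 4.2.** A sampler is *$(\alpha,\alpha')$-admissible* if its datasets are fresh and, in each stage run to completion, the following holds with probability at least $1-\delta/(2T)$. The $2K$ returned datasets satisfy $\sum_D\bar u(D)\le2L$, and at most $\alpha K^2+\alpha'K$ episodes are used.

**Theorem 4.3.** *Suppose Assumptions 3.1 and 3.2 hold and the sampler is $(\alpha,\alpha')$-admissible. SPLICE never leaves the shield. With probability at least $1-\delta$, it is safe and*
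$$\mathrm{Reg}(T)\le\frac{CL}{\zeta}\Big(\sqrt{\alpha T}+\alpha'\ln(2T)\Big).$$

See Appendix C for the proof.

## 5 A Minimax-Optimal Algorithm under Linear MDP Assumptions

In this section, $\phi$ takes values in $\mathbb R^d$ and $\iota=\lceil300\ln(2dHBT/\delta)\rceil$.

### 5.1 The Linear-SPLICE Algorithm

One episode cannot supply consecutive steps of a fresh dataset, because the label at step $h$ is part of the covariate at step $h+1$. Using separate episodes for each step would lose a factor $\sqrt H$ in regret. Instead, we spread the $H$ transitions of an episode over $H$ successive datasets.

A *batch* consists of $n=\lceil108\,\iota^3dHK/L\rceil$ episodes. The sampler stores batches $E_1,\dots,E_H$. Its dataset takes step $h$ from the $h$-th transitions of $E_h$, and later transitions stay unread. To *refresh* is to replace all stored batches by new batches from $\rho_k$. The first call of a stage refreshes and returns the dataset. Each later call proceeds as follows.

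1. Move $E_h$ to $E_{h+1}$ for every $h<H$, and draw a new $E_1$ from $\rho_k$. Let $D^\circ$ be the resulting tentative dataset.
2. Draw a validation batch from $\rho_k$. Let $\hat u$ be the sum of $u_{D^\circ}(\tau)$ over those episodes that came from the component $L\pi_k$.
3. If $\hat u\ge1$, refresh. Return the current dataset.

The test detects when the stored batches no longer cover the current iterate. Linear-SPLICE is Algorithm 1 with this sampler and $\alpha=436\,\iota^3dH/L$.

### 5.2 Theoretical Results

**Theorem 5.1.** *Under Assumptions 3.1 and 3.2, with probability at least $1-\delta$, Linear-SPLICE is safe and*
$$\mathrm{Reg}(T)\le\frac C\zeta\Big(\iota^{3/2}\sqrt{dHLT}+\iota^7d^2H^3L\Big).$$

**Theorem 5.2.** *Let $d\ge3$, $H\ge4$, $A\ge2$, and $B=\lceil\sqrt d\rceil$. For every learner and each class below, there is an instance on which, with probability at least $1/10$, the learner is unsafe or*
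$$\mathrm{Reg}(T)\ge C^{-1}\min\big\{T,\ \zeta^{-1}H\sqrt{dT\ln A}\big\}.$$

*(a) TSE problems with $m=1$, no hard constraint, and any given $\zeta\le1/2$.*

*(b) GSE problems ($m=0$, $\zeta=1$) with a known cost and a reward that depends only on the last action.*

See Appendices D and E for the proofs. Fix $\delta<1/10$ and $\zeta\le1/2$. For $1\le m\le A^H$ and $T\ge d^3H^6\ln A$, the two theorems show that the minimax regret of safe exploration in linear MDPs is
$$\widetilde\Theta\Big(\min\big\{T,\ \zeta^{-1}H\sqrt{dT\ln A}\big\}\Big).$$
Part (b) identifies a real cost of history dependence. Ordinary linear MDPs admit regret bounds independent of $A$. No such bound is possible for the GSE problem with general history-dependent thresholds, even when $d=3$.

## 6 A Kernel-Based Algorithm

We now allow infinite-dimensional features, as in Gaussian process models. Define the information gain
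$$\gamma=\max\{1,\ \sup\ln\det(I+\mathbf K)\},$$
where $\mathbf K$ ranges over the kernel matrices of $B^2T$ state-action pairs.

**Guaranteeing safety and near-optimality.** On each call, the sampler draws $H$ new batches of $n=\lceil96c^2\gamma HK/L\rceil$ episodes from $\rho_k$. It reads only the $h$-th transitions of the $h$-th batch. Kernel-SPLICE is Algorithm 1 with this sampler and $\alpha=194c^2\gamma H^2/L$.

**Theorem 6.1.** *Under Assumptions 3.1 and 3.2, with probability at least $1-\delta$, Kernel-SPLICE is safe and*
$$\mathrm{Reg}(T)\le C\zeta^{-1}H\sqrt{\gamma LT\ln(2HT)}.$$

For the Matérn kernel of smoothness $\nu$ in $p$ dimensions, $\gamma=\widetilde O((B^2T)^{p/(2\nu+p)})$ (Vakili et al., 2021). The regret exponent is then $(\nu+p)/(2\nu+p)$, which is the optimal exponent for unconstrained kernel bandits (Scarlett et al., 2017).

**Computation.** Recursion (1) takes time exponential in $H$. For a black-box $F_r$ this is unavoidable, since even a known one-state MDP can hide a single rewarding action sequence among $A^H$.

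Say that the problem has a *monitor of size $M$* if a deterministic automaton with $M$ states reads the pairs $(s_h,a_h)$, and the shield and all $F_i$ depend only on $h$, the automaton state, and the current state.

**Theorem 6.2.** *Suppose the problem has a monitor of size $M$. With the backups of Appendix F.2, both algorithms run in time polynomial in $T,H,A,m,M$. Evaluations of the kernel, the problem data, and $\pi_0$ count as one operation each. Theorems 5.1 and 6.1 continue to hold with their regret bounds multiplied by $256H^4$.*

The regret remains independent of $M$. See Appendix F for the proofs.

## 7 Conclusion

We formulated safe exploration with arbitrary trajectory constraints and determined its minimax regret in linear MDPs up to logarithmic factors. The same meta-algorithm applies to every bounded kernel. However much memory a safety requirement needs, its effect on the regret is controlled by $H\ln A$, the logarithm of the number of action sequences.

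# Appendices

## A Limitations

The shield is an input. We do not improve on existing methods for learning an unknown almost-sure constraint, and we do not cover thresholds or initial states chosen by an adversary. The expectation constraints hold for the deployed mixture, but need not hold for each component.

Assumption 3.1 does not cover every generalized linear model allowed by Wachi et al. (2023). A CVaR constraint is covered only through the sufficient condition obtained by fixing its auxiliary quantile level.

Optimality in $H$ is proved only in finite dimension, for large $T$, and for the exponential-time backups. We report no experiments.

## B Proof of Lemma 4.1

All probabilities in this appendix are conditional on $\mathcal F$. By construction, $|Q_h|,|V_h|\le c$.

### B.1 One-step errors

Fix a trajectory $\tau$ and evaluate all functions along it. Let $P_hV_{h+1}$ denote the mean of $V_{h+1}(\tau_h,a_h,\cdot)$ under $P_h(\cdot\mid s_h,a_h)$, and define
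$$\Delta_h=\widetilde Q_h-g_h-P_hV_{h+1}.$$

Condition on the labels of the steps after $h$. Then $V_{h+1}(\tau_h,a_h,\cdot)$ is a fixed function. The brackets in (1) are independent and lie in $[-2c,2c]$. By Assumption 3.1, their means are $\langle\phi(x_h^j),\theta\rangle$ for some $\theta$ with $\|\theta\|\le2cB$ and $\langle\phi(s_h,a_h),\theta\rangle=g_h+P_hV_{h+1}$. Hence
$$\Delta_h=X_h+\beta_h+\Gamma_h,$$
where $X_h$ is the centered sum and $\beta_h=-\lambda\phi(s_h,a_h)^\top\Lambda_h^{-1}\theta$. The bias satisfies
$$|\beta_h|\le2cB\sqrt\lambda\,\sigma_h\le\frac{\Gamma_h}2+\frac1{2HK}. \tag{2}$$

Since $\sum_j(w_h^j)^2\le\sigma_h^2$, Hoeffding's lemma bounds the conditional mean of $e^{\omega X_h}$ by $e^{\omega^2\Gamma_h/2}$. For $l>h$, the variable $X_l$ depends only on labels of steps after $h$. Integrating out the steps in increasing order therefore gives
$$\mathbb E\exp\Big(\omega\sum_{l=h}^{h'}X_l\Big)\le\exp\Big(\frac{\omega^2}2\sum_{l=h}^{h'}\Gamma_l\Big)\qquad(\omega\in\mathbb R). \tag{3}$$

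Let $h^\circ\in\{0,\dots,H\}$ be the largest index with $\sum_{l\le h^\circ}\Gamma_l\le1$. It does not depend on the labels. Let
$$Y(\tau)=\max_{1\le h\le h'\le h^\circ}\Big|\sum_{l=h}^{h'}\Delta_l\Big|,$$
with $Y=0$ if $h^\circ=0$. By (2), each sum here differs from the corresponding sum of the $X_l$ by at most 2. Thus (3) gives
$$\mathbb Ee^{\omega Y(\tau)}\le2H^2e^{2\omega+\omega^2/2}\qquad(\omega\ge0). \tag{4}$$

### B.2 Proof of part (i)

Let $\kappa$ be the first flagged step of $\tau$, with $\kappa=H+1$ if there is none. Define
$$\Delta(\tau)=\sum_{h<\kappa}\Delta_h+\mathbb I(\kappa\le H)\Big(2-F(\tau)-\sum_{h\ge\kappa}g_h\Big). \tag{5}$$
The last term lies in $[0,4]$. Also $|\Delta_h|\le2c+1$ for $h<\kappa$, so $\Delta$ is bounded.

We have $Q_h=g_h+\Delta_h+P_hV_{h+1}$ for $h<\kappa$, $Q_\kappa=2$ if $\kappa\le H$, and $V_{H+1}=F$. Telescoping gives
$$\sum_{h\le\min(\kappa,H)}(Q_h-V_h)=f+\Delta-V_1+\sum_{h<\kappa}(P_hV_{h+1}-V_{h+1}).$$
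With the data fixed, the event $\{h<\kappa\}$ is determined by $(\tau_h,a_h)$. The last sum therefore has mean zero under every policy.

For Evaluate, the left side has mean zero under $\pi$, because $\{h\le\kappa\}$ is determined by $\tau_h$. For Improve, the left side equals $\ln(q_{\pi^+}/q_\pi)$, and $\pi^+$ has the same support as $\pi$. This proves (i).

### B.3 Large estimates are rare

For a trajectory and a step $l$, let $\kappa_l$ be the first flagged step at or after $l$, or $H+1$ if there is none. Define
$$Z_l=\sum_{l\le t<\kappa_l}(g_t+\Delta_t)+2\,\mathbb I(\kappa_l\le H)+F\,\mathbb I(\kappa_l=H+1).$$
We claim that
$$\mathbb E_\pi[Z_l\mid\tau_l]\le V_l\le\ln\mathbb E_\pi[e^{Z_l}\mid\tau_l].$$
This is clear for $l=H+1$, and we argue by backward induction. At a flagged pair, $Q_l=2=Z_l$. At an unflagged pair, $Q_l=g_l+\Delta_l+P_lV_{l+1}$ and $Z_l=g_l+\Delta_l+Z_{l+1}$. The induction hypothesis and Jensen's inequality give both bounds for $Q_l$, conditionally on $(\tau_l,a_l)$. In both routines, $V_l$ lies between $\sum_a\pi Q_l$ and $\ln\sum_a\pi e^{Q_l}$, which proves the claim.

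Now fix $(\tau_h,a_h)$ with $h\le h^\circ$. By the claim, $\widetilde Q_h$ lies between the conditional mean and the conditional log-exponential mean of $g_h+\Delta_h+Z_{h+1}$. On every continuation, this variable is at most $3+Y$ in absolute value. Therefore
$$|\widetilde Q_h|\le3+\ln\mathbb E_\pi[e^Y\mid\tau_h,a_h].$$
For $\omega\ge1$, Jensen's inequality, Fubini's theorem, and (4) give $\mathbb Ee^{\omega|\widetilde Q_h|}\le2H^2e^{5\omega+\omega^2/2}$.

For the fixed trajectory $\tau$, let $\mathcal E$ be the event that $|\widetilde Q_h|>c$ for some $h\le h^\circ$. Taking $\omega=c-5$ yields
$$\Pr(\mathcal E)\le2H^3e^{-(c-5)^2/2}.$$

### B.4 Proof of part (ii)

We always have $|\Delta|\le4+Y$. The Cauchy–Schwarz inequality and (4) with $\omega=4$ give
$$\mathbb E\big[e^{2|\Delta|}\,\mathbb I(\mathcal E)\big]\le2e^{16}H^{5/2}e^{-(c-5)^2/4}\le1/K .$$

Outside $\mathcal E$, we have $\kappa=h^\circ+1$. Put $X=\sum_{h\le h^\circ}X_h$, $S=\sum_{h\le h^\circ}\Gamma_h$, and $u=u_D(\tau)$. Then $S\le u$ and $\mathbb I(h^\circ<H)\le u$. Equations (2) and (5) imply
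$$X+\frac S2-\frac1{2K}\le\Delta\le X+\frac{11u}2+\frac1{2K}.$$
By (3), and since $u\le1$,
$$\mathbb Ee^{-\Delta}\le e^{1/(2K)}+\frac1K\le1+\frac2K,\qquad \mathbb Ee^{2\Delta}\le e^{13u+1/K}+\frac1K\le1+C\Big(u+\frac1K\Big).\qquad\square$$

## C Proof of Theorem 4.3

We use Ville's inequality in the following form. Suppose $X_j$ is adapted to a filtration $(\mathcal G_j)$, and $\mathbb E[e^{X_j}\mid\mathcal G_{j-1}]\le e^{v_j}$ for a $\mathcal G_{j-1}$-measurable $v_j$. Then, with probability at least $1-e^{-x}$,
$$\sum_{j\le k}X_j\le\sum_{j\le k}v_j+x\qquad\text{for all }k. \tag{6}$$

For the analysis, run every stage to completion. Since $\alpha K\ge\alpha L\ge1$, every stage has $K\le T$. There are therefore at most $\log_2(2T)\le T$ stages.

**Lemma C.1.** *There is a universal constant $C_1$, independent of $C_0$, with the following property. In each stage, with probability at least $1-\delta/T$, the event in Definition 4.2 holds and, for all $k\le K$ and $1\le i\le m$,*
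$$\sum_{j=1}^kJ_i(\pi_j)\le C_1L,\qquad\sum_{j=1}^k\big(J^\star-J_r(\pi_j)\big)\le C_1L/\zeta .$$

*Proof.* We apply (6) a total of $m+3$ times with $x=L$. The combined failure probability is at most $\delta/(2T)$. On the event in Definition 4.2, $\sum_D(\bar u(D)+1/K)\le2L+2$.

Fix a feasible $\pi^\star$ with $J_r(\pi^\star)\ge J^\star-1/T$. Write $q_j=q_{\pi_j}$ and $z_j=(0,J_1(\pi_j),\dots,J_m(\pi_j))$. Let $\mathrm{KL}_j=\mathbb E_{\pi_{j+1}}\ln(q_{j+1}/q_j)$, which is the divergence between consecutive trajectory laws.

**Step 1: the policies.** Let $\Delta^j$ be the perturbation of Improve in round $j$. Subtracting Lemma 4.1(i) for $\pi_{j+1}$ from the same identity for $\pi^\star$ gives
$$\mathbb E_{\pi^\star}\ell_j-\mathbb E_{\pi_{j+1}}\ell_j=\mathbb E_{\pi^\star}\ln\frac{q_{j+1}}{q_j}-\mathrm{KL}_j+\mathbb E_{\pi_{j+1}}\Delta^j-\mathbb E_{\pi^\star}\Delta^j .$$
Summed over $j$, the first term on the right telescopes to at most $H\ln A$. The Donsker–Varadhan inequality gives
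$$2\,\mathbb E_{\pi_{j+1}}\Delta^j\le\mathrm{KL}_j+\ln\mathbb E_{\pi_j}e^{2\Delta^j}.$$
Both $\pi_j$ and $\pi^\star$ are fixed before the labels are read. By Lemma 4.1(ii) and Fubini's theorem, (6) applies to $\ln\mathbb E_{\pi_j}e^{2\Delta^j}$ with $v_j=C(\bar u(D')+1/K)$. By Jensen's inequality, it also applies to $-\mathbb E_{\pi^\star}\Delta^j$ with $v_j=2/K$. Since $\pi^\star$ is feasible, we obtain for all $k$
$$\sum_{j<k}\Big[\frac\zeta8\big(J_r(\pi^\star)-J_r(\pi_{j+1})\big)+\langle p_j,z_{j+1}\rangle+\mathrm{KL}_j\Big]\le CL. \tag{7}$$

**Step 2: the constraint estimates.** Let $\varepsilon_j=\hat z_j-z_j$. Let $e_j=\bar u(D)+1/K$ for the evaluation dataset of round $j$. By Lemma 4.1 and Jensen's inequality, each unclipped error $x$ satisfies $\mathbb E[\exp(\pm x)\mid\mathcal F]\le1+Ce_j$. Using $x\le\exp(x)-1$ and $x^2\le2(\cosh x-1)$, its absolute mean and its second moment are at most $Ce_j$.

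Since $|z_{j,i}|\le2$, clipping to $[-3,3]$ changes $x$ by at most $x^2$ and does not increase $|x|$. Thus
$$|\varepsilon_{j,i}|\le5,\qquad|\mathbb E[\varepsilon_{j,i}\mid\mathcal F]|\le Ce_j,\qquad\mathbb E[\varepsilon_{j,i}^2\mid\mathcal F]\le Ce_j. \tag{8}$$

**Step 3: the multipliers.** Let $\eta=1/24$ and $W_j=\sum_i\exp(\eta\sum_{l\le j}\hat z_{l,i})$. Functions of vectors act coordinatewise. Then
$$\ln\frac{W_{j+1}}{W_j}=\ln\frac{\langle p_j,e^{\eta(\hat z_{j+1}-\hat z_j)}\rangle}{\langle p_j,e^{-\eta\hat z_j}\rangle}\le\eta\langle p_j,\hat z_{j+1}\rangle+\eta^2\langle p_j,(\hat z_{j+1}-\hat z_j)^2\rangle .$$
Here we used $e^x\le1+x+x^2$ for $|x|\le1$ in the numerator, and Jensen's inequality in the denominator. Summing gives, for each $i\in\{0,\dots,m\}$,
$$\sum_{j<k}\big(\hat z_{j+1,i}-\langle p_j,\hat z_{j+1}\rangle\big)\le24\ln(m+1)+6+\eta\sum_{j<k}\langle p_j,(\hat z_{j+1}-\hat z_j)^2\rangle .$$

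Pinsker's inequality gives $(z_{j+1,i}-z_{j,i})^2\le8\,\mathrm{KL}_j$. Hence
$$(\hat z_{j+1}-\hat z_j)^2\le24\,\mathrm{KL}_j+3\varepsilon_{j+1}^2+3\varepsilon_j^2 .$$
Also, $p_j\le e^{18\eta}p_{j-1}\le3p_{j-1}$ for $j\ge2$. It follows that
$$\sum_{j<k}\big(z_{j+1,i}-\langle p_j,z_{j+1}\rangle-\mathrm{KL}_j\big)\le24\ln(m+1)+10+\sum_{j=2}^k\Big[\big\langle p_{j-1},\varepsilon_j+\tfrac12\varepsilon_j^2\big\rangle-\varepsilon_{j,i}\Big]. \tag{9}$$
The vector $p_{j-1}$ is fixed before the labels of round $j$ are read. By (8), each bracket is bounded, with conditional mean and second moment at most $Ce_j$. Its exponential therefore has conditional mean at most $1+Ce_j$. Applying (6) for each $i$ bounds the right side of (9) by $CL$.

**Step 4: combining the bounds.** Add (7) and (9), so that the divergences cancel. Including $\pi_1$ and replacing $J_r(\pi^\star)$ by $J^\star$ costs a constant. For all $i\in\{0,\dots,m\}$, we get
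$$\frac\zeta8\sum_{j=1}^k\big(J^\star-J_r(\pi_j)\big)+\sum_{j=1}^kz_{j,i}\le CL. \tag{10}$$
Taking $i=0$ proves the second claim.

For the first claim, let $\bar\pi$ be the uniform mixture of $\pi_1,\dots,\pi_k$, and suppose $v=\max_{i\ge1}J_i(\bar\pi)>0$. The mixture $(\zeta\bar\pi+v\pi_0)/(\zeta+v)$ is feasible, so $J_r(\bar\pi)\le J^\star+4v/\zeta$. Inequality (10) at the maximizing $i$ then gives $kv/2\le CL$. $\square$

*Proof of Theorem 4.3.* Every policy constructed lies in $\Pi$. Set $C_0=C_1+2$ and assume that Lemma C.1 holds in every stage. Write $\mathrm{gap}(\pi)=J^\star-J_r(\pi)$.

We show by induction that, at the start of stage $K$, the policy $\widehat\pi$ is feasible and has gap at most $18k_0/K$. This holds initially because $\mathrm{gap}(\pi_0)\le4$. Within the stage,
$$NJ_i(\rho_k)\le-k_0\zeta+C_1L+2L\le0,\qquad N\,\mathrm{gap}(\rho_k)\le9k_0+(K-k)\,\mathrm{gap}(\widehat\pi).$$
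Thus every $\rho_k$ is feasible with gap at most $27k_0/K$. Moreover, $\mathrm{gap}(\rho_K)\le18k_0/(2K)$, which completes the induction.

The stage parameters sum to at most $2\sqrt{T/\alpha}$. After the last stage, the gap is at most $18k_0\sqrt{\alpha/T}$. Therefore
$$\mathrm{Reg}(T)\le\sum_K27k_0(\alpha K+\alpha')+18k_0\sqrt{\alpha T}\le72k_0\sqrt{\alpha T}+27k_0\alpha'\log_2(2T).\qquad\square$$

## D Proof of Theorem 5.1

By Theorem 4.3, it suffices to show that the sampler is admissible with $\alpha'=C\iota^6d^2H^3$. Fix a stage. We have $N\le3K$, $4Kn\le\alpha K^2\le T$, $c^2\le\iota$, and $\ln(1+n/\lambda)\le\iota$.

### D.1 Freshness

When a dataset is returned, the batch $E_h$ has been read at most up to $(s_h,a_h)$. All policies, tests, and refreshes so far depend only on what has been read and on independent randomness.

The process therefore has the same law as one in which each stored episode is paused and advanced only when it is read. In that process, each label is a new transition of a different episode. Hence the dataset is fresh.

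### D.2 Reference matrices

We use truncated covariances, in the spirit of Ruan et al. (2021), and determinant doubling (Abbasi-Yadkori et al., 2011). Fix $h$ and write $\psi=\phi(s_h,a_h)$. Set $G_k=\lambda I$ for $k\le0$. For $k\ge1$, let $G_k$ solve
$$G=G_{k-1}+\frac nN\,\mathbb E_{\pi_k}\frac{\psi\psi^\top}{1+\iota\|\psi\|_{G^{-1}}^2}.$$
The right side is continuous, bounded, and increasing in $G$ in the semidefinite order. Iterating it from $G_{k-1}$ therefore converges to a solution, which is determined by $\pi_1,\dots,\pi_k$. Since $G_K\preceq(\lambda+n)I$, we have $\ln\det(G_K/\lambda)\le d\iota$.

Concavity gives $\operatorname{tr}(G_k^{-1}(G_k-G_{k-1}))\le\ln\det G_k-\ln\det G_{k-1}$. Combining this with $\min\{1,x\}\le2\iota x/(1+\iota x)$ yields
$$\sum_{k=1}^K\mathbb E_{\pi_k}\min\{1,\|\psi\|^2_{G_k^{-1}}\}\le2\iota^2dN/n. \tag{11}$$

Next consider a batch drawn in round $k$. If an episode comes from the component $\pi_j$ of $\sum_{j\le k}\pi_j$, assign to it the matrix $\psi\psi^\top/(1+\iota\|\psi\|^2_{G_j^{-1}})$. Otherwise assign zero. Add $\iota$ deterministic copies of $\lambda I/\iota$. Given the past, these matrices are independent and lie between $0$ and $G_k/\iota$. Their means sum to $G_k$, and their sum is at most the batch's matrix $\Lambda_h$.

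We use the following matrix Chernoff bound (Tropp, 2012). Suppose independent $d\times d$ matrices lie between $0$ and $I/\iota$, and their means sum to $I$. Then their sum is at least $I/2$ with probability at least $1-de^{-\iota/8}$. After conjugating by $G_k^{-1/2}$, we conclude that with this probability
$$\Lambda_h\succeq G_k/2. \tag{12}$$
At most $4HT$ batches are stored during the stage. Assume from now on that (12) holds for all of them and for all $h$.

Write $G_{k,h}$ to show the step. Call round $k$ *good* if $\det G_{k,h}\le2\det G_{k-H,h}$ for every $h$, and *bad* otherwise. For each $h$,
$$\sum_k\ln\frac{\det G_{k,h}}{\det G_{k-H,h}}\le Hd\iota ,$$
so there are at most $2H^2d\iota$ bad rounds.

In a good round, $G_{k,h}\preceq2G_{k-H,h}$. Every stored batch was drawn in round $k-H$ or later. By (12), every tentative dataset in a good round, and every freshly refreshed dataset in any round, satisfies
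$$\bar u\le U_k:=16c^2\sum_h\mathbb E_{\pi_k}\min\{1,\|\phi(s_h,a_h)\|^2_{G_{k,h}^{-1}}\}.$$
Put $W=\iota^3dHN/n$. By (11), $\sum_kU_k\le32W$.

### D.3 Validation

Let $n'=nL/N$. Given the past, $\hat u$ is a sum of independent $[0,1]$-valued variables and has mean $n'\bar u(D^\circ)$. Markov's inequality, applied to $\hat u$ and to $e^{-\hat u}$, gives
$$\Pr(\hat u\ge1)\le n'\bar u(D^\circ),\qquad\Pr(\hat u<1)\le e^{1-n'\bar u(D^\circ)/2}. \tag{13}$$

Except with probability $2Te^{1-\iota/2}$, every dataset that passes the test therefore has $\bar u\le\iota/n'$. There are at most $4H^2d\iota$ calls in bad rounds, and $H\le2L$. Hence
$$\sum_D\bar u(D)\le64W+4H^2d\iota^2/n'\le72W\le2L.$$

Now apply (6) with $x=\iota$ to the indicators of refreshes triggered in good rounds. By (13), we may take $v_j=2n'\bar u(D^\circ)$. Except with probability $e^{-\iota}$, the total number of refreshes is at most
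$$1+4H^2d\iota+128n'W+\iota\le C\iota^3dHL.$$
Each refresh uses $Hn$ episodes. The stage therefore uses at most
$$4Kn+C\iota^3dH^2Ln\le\alpha K^2+C\iota^6d^2H^3K$$
episodes. The failure probabilities sum to at most $11dH^2Te^{-\iota/8}\le\delta/(2T)$. $\square$

## E Proof of Theorem 5.2

We use Assouad's method. The factor $1/\zeta$ arises as in constrained bandits (Pacchiano et al., 2021). The new feature is that each transition law hides about $H\ln A$ bits, all of which matter through the history.

### E.1 Dynamics

Let
$$d'=\lfloor(d-1)/2\rfloor,\qquad H'=\lfloor(H-2)/2\rfloor,\qquad w=H'\lfloor\log_2A\rfloor,\qquad \mathcal W=\{H'+2,\dots,2H'+1\}.$$
Let $\mathcal X=[d']\times\mathcal W\times[w]$, so that $|\mathcal X|\ge C^{-1}dH^2\ln A$. The instances are indexed by $\theta\in\{\pm1\}^{\mathcal X}$. Set $\epsilon=\min\{1/2,\ \zeta,\ \sqrt{|\mathcal X|/(128T)}\}$.

Step 1 leads to a uniformly random *live* state $(i,l)\in[d']\times\mathcal W$. From a live state $(i,\cdot)$, the next state is the live state $(i,0)$, with one exception. Action 1 at a step $h\in\mathcal W$ leads to an *outcome* state $(j,o)$. Here $j$ is uniform on $[w]$, and $o\in\{\pm1\}$ has mean $\epsilon\theta_{i,h,j}$. Outcome states lead to an absorbing state.

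Use one basis vector as the feature of the live states $(i,\cdot)$ with action 1, and another for those states with the remaining actions. Use one further basis vector for all other states. This requires $2d'+1\le d$ coordinates. At each step, the transition law is a function of the feature, so Assumption 3.1 holds. All signals $y_{i,h}$ are zero.

Through a fixed surjection, the actions at steps $2,\dots,H'+1$ encode a word $v\in\{\pm1\}^w$. Let $I$ indicate that an outcome is drawn at the step $l$ displayed in $s_2$. Define
$$\beta_\pi(i,l,j)=\mathbb E_\pi[Iv_j\mid s_2=(i,l)]\in[-1,1].$$
This quantity does not depend on $\theta$, because $I$ and $v$ are determined before any outcome is seen. For the realized outcome $(j,o)$,
$$\mathbb E_\pi[Iv_jo]=\epsilon\,\mathrm{cor}(\pi),\qquad\text{where}\quad\mathrm{cor}(\pi)=\frac1{|\mathcal X|}\sum_{x\in\mathcal X}\beta_\pi(x)\theta_x .$$

### E.2 Information bound

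Draw $\theta$ uniformly, and let $\theta^x$ be $\theta$ with coordinate $x$ flipped. Let $\mathbb P_\theta$ be the law of the whole interaction, and let $N_x$ count the outcomes drawn with parameter $\theta_x$. Each episode has at most one outcome, so $\sum_xN_x\le T$. The chain rule gives
$$\mathrm{KL}(\mathbb P_\theta\,\|\,\mathbb P_{\theta^x})\le4\epsilon^2\,\mathbb E_\theta N_x .$$

Let $\overline{\mathrm{cor}}=T^{-1}\sum_t\mathrm{cor}(\pi^{(t)})$. Pairing $\theta$ with $\theta^x$, and then using the inequalities of Pinsker and Jensen, gives
$$\mathbb E\,\overline{\mathrm{cor}}\le\frac1{|\mathcal X|}\sum_x\mathbb E\,\mathrm{TV}(\mathbb P_\theta,\mathbb P_{\theta^x})\le\sqrt{2\epsilon^2T/|\mathcal X|}\le\frac18 .$$
Markov's inequality for $1+\overline{\mathrm{cor}}\ge0$ shows that $\Pr(\overline{\mathrm{cor}}\ge1/4)\le9/10$. Fix a $\theta$ under which $\overline{\mathrm{cor}}<1/4$ with probability at least $1/10$.

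### E.3 The two classes

**(a)** Let $F_r=I$ and $F_1=\zeta(2I-1)-\frac12Iv_jo$. A baseline that never draws an outcome has $J_1=-\zeta$. Every feasible policy satisfies
$$J_r(\pi)\le\frac12+\frac{\epsilon}{4\zeta}\,\mathrm{cor}(\pi).$$
Consider the policy that writes $v=\theta_{i,l,\cdot}$ and draws an outcome at step $l$ with probability $p=\frac12+\frac\epsilon{8\zeta}$. It has $J_1=\epsilon/4-\epsilon p/2\le0$, so $J^\star\ge p$. A safe run with $\overline{\mathrm{cor}}<1/4$ therefore has regret at least $\epsilon T/(16\zeta)$.

**(b)** Let $F_r=\mathbb I(a_H=1)$ and $g(s,a)=\mathbb I(a=1)$. Set $b_h=1$ for $h<H$, and $b_H=I\cdot\mathbb I(v_j=o)$. An emergency stop, if available, earns nothing and reveals nothing. Every feasible policy satisfies
$$J_r(\pi)\le\mathbb E_\pi[I(1+v_jo)/2]\le\frac12+\frac\epsilon2\,\mathrm{cor}(\pi).$$
Writing $\theta_{i,l,\cdot}$ and always drawing at step $l$ attains $\frac12+\frac\epsilon2$. A safe run with $\overline{\mathrm{cor}}<1/4$ therefore has regret at least $3\epsilon T/8$.

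Substituting the value of $\epsilon$ proves both claims. $\square$

## F Proofs of Theorems 6.1 and 6.2

### F.1 Proof of Theorem 6.1

The labels come from distinct new episodes, so the datasets are fresh. A stage uses $2HKn\le\alpha K^2\le T$ episodes. Repeating each of $n$ points $1/\lambda=B^2HK$ times produces at most $B^2T$ points. Hence any $n$ features satisfy $\ln\det(I+\mathbf K/\lambda)\le\gamma$.

Fix $h$ and any deterministic policies $\pi_1,\dots,\pi_K$. For $t=1,\dots,n$, independently draw $I_t$ uniformly from $[N]$. If $I_t\le K$, draw $\psi_t$ from the law of $\phi(s_h,a_h)$ under $\pi_{I_t}$. Define
$$S_k=\lambda I+\sum_{t:I_t\le k}\psi_t\psi_t^\top,\qquad v_{k,h}=\mathbb E\,\mathbb E_{\pi_k}\ln\big(1+\|\phi(s_h,a_h)\|^2_{S_k^{-1}}\big).$$
Adding the vectors with $I_t=k$ one at a time shows that
$$\ln\det(S_k/\lambda)-\ln\det(S_{k-1}/\lambda)\ge\sum_{t:I_t=k}\ln\Big(1+\|\psi_t\|^2_{(S_k-\psi_t\psi_t^\top)^{-1}}\Big).$$
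Given $I_t=k$, the vector $\psi_t$ is independent of the other $n-1$ draws. Adding one more draw to the matrix can only decrease the norm. The expectation of the right side is therefore at least $(n/N)v_{k,h}$. Summing over $k$ gives $\sum_kv_{k,h}\le N\gamma/n$. This holds for every sequence of policies, and in particular for the realized one.

In round $k$, the mixture $\rho_k$ gives weight at least $1/N$ to each of $\pi_1,\dots,\pi_k$. Given the past, we can thus couple the sampled matrix so that $\Lambda_h\succeq S_k$. Since $\min\{1,4c^2x\}\le8c^2\ln(1+x)$, each call satisfies
$$\mathbb E[\bar u(D)\mid\text{past}]\le8c^2\sum_hv_{k,h}.$$
Use $e^x\le1+2x$ on $[0,1]$ and apply (6). With probability at least $1-e^{-L}\ge1-\delta/(2T)$,
$$\sum_D\bar u(D)\le32c^2HN\gamma/n+L\le2L .$$
The sampler is therefore $(\alpha,0)$-admissible, and Theorem 4.3 applies. $\square$

### F.2 Proof of Theorem 6.2

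Let $\eta_0=1/(16H^2)$. Run SPLICE with the reward and all constraints multiplied by $\eta_0$, and with slack $\eta_0\zeta$. In the original units, this multiplies the regret bound by $\eta_0^{-2}=256H^4$. Every target now has the form $\eta_0f$, where $f$ is a target of the original problem. It suffices to give efficient routines that satisfy Lemma 4.1 for such targets.

**Local backups.** Let $r_h=1+3(H+1-h)/H\le4$ and $V_{H+1}=F$. With $R_h$ as in (1), define
$$Q_h=\begin{cases}r_h&\text{if }100H^2\sigma_h^2>1,\\[2pt] \mathrm{clip}_{[-r_h+1/H,\;r_h-1/H]}(R_h)+100H\sigma_h^2&\text{otherwise.}\end{cases}$$
Evaluate uses $V_h=\sum_a\pi Q_h$ and returns $\eta_0V_1$. Improve uses $V_h=\eta_0^{-1}\ln\sum_a\pi e^{\eta_0Q_h}$ and returns $\pi^+=\pi e^{\eta_0(Q_h-V_h)}$ at every history.

Set $\Delta_h=Q_h-g_h-P_hV_{h+1}$ and $\Delta=\eta_0\sum_h\Delta_h$. The telescoping of Appendix B.2, now without flags, proves part (i) of Lemma 4.1 with $\eta_0V_1$ in place of $V_1$.

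**Moments.** By induction, $|V_h|\le r_h$ and $|g_h+P_hV_{h+1}|\le r_h-2/H$. Fix a trajectory and condition on $\mathcal F$ and the labels of the steps after $h$. In the first case of the definition, $0\le\Delta_h\le8$.

In the second case, let $x=R_h-g_h-P_hV_{h+1}$, and let $x'$ be the same error after clipping $R_h$. As in Appendix B.1,
$$|\mathbb Ex|\le\frac{5\sigma_h}{\sqrt{HK}}\le13\sigma_h^2+\frac1{2HK},\qquad\mathbb Ex^2\le41\sigma_h^2 .$$
Clipping occurs only if $|x|>1/H$. Hence $|x'-x|\le Hx^2$, and also $|x'|\le\min\{|x|,8\}$. For $|\omega|\le2\eta_0$, it follows that
$$\mathbb Ee^{\omega x'}\le1+|\omega||\mathbb Ex'|+\omega^2\mathbb Ex^2\le\exp\Big(|\omega|\Big(95H\sigma_h^2+\frac1{2HK}\Big)\Big).$$
Here $\Delta_h=x'+100H\sigma_h^2$. Since $100\sigma_h^2\le\Gamma_h$, both cases give
$$\mathbb Ee^{-\eta_0\Delta_h}\le e^{1/(2HK)},\qquad\mathbb Ee^{2\eta_0\Delta_h}\le\exp\Big(\min\{\Gamma_h,H^{-2}\}+\frac1{2HK}\Big).$$
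Integrate out the steps as in (3), and use $\sum_h\min\{\Gamma_h,H^{-2}\}\le u_D$. This proves part (ii).

**Running time.** By induction over rounds and steps, $\pi_k$, $Q_h$, and $V_h$ depend on the history only through the monitor state and the current state. Each $Q_h$ is determined by the data and by a table of the $Mn$ values of $V_{h+1}$ at the monitor states and the sampled next states.

The policy $\pi_k$ is the softmax, restricted to the shield, of $\eta_0$ times the sum of the $Q$-functions from earlier calls to Improve in the stage. Each table entry and each action can therefore be computed in polynomial time. There are polynomially many of them, because $n,K\le T$. Both samplers require only kernel ridge regression. $\square$
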